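\documentclass[12pt]{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cav}{\operatorname{cav}_{I}}
\newcommand{\vex}{\operatorname{vex}_{II}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{defi}[thm]{Definition}

\title{A short proof of the existence of the limit value in Markov chain games with incomplete information on both sides}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study zero-sum repeated games with finite state and action sets, where actions are public and each player privately observes one of two independent, uncontrolled Markov chains. Gensbittel and Renault proved that the values of the $T$-stage games converge. For recurrent aperiodic chains, they identified the limit as the solution of the Mertens-Zamir system associated to a non revealing game. We give a short, self-contained proof of both statements. It rests on two couplings: 1) a player can simulate a chain started elsewhere in his recurrence class, at a total cost independent of the horizon, and 2) any strategy can be corrected into a non revealing one, at a cost controlled by the information it reveals. An induction then gives the theorem, with no need for equicontinuity of the non revealing values or for the theorem of Mertens and Zamir. The proof also shows that the values converge at rate $O(T^{-1/4})$.
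\end{abstract}

\noindent{\it Key words:} repeated games; incomplete information; zero-sum games; Markov chain; coupling; Mertens-Zamir system.

\section{Introduction}

In the repeated games of Aumann and Maschler \cite{AM}, a state is drawn once and the players are unequally informed about it. When only Player 1 knows the state, the limit value is the concave hull of the value $u$ of the game in which he makes no use of it. When each player knows one component of the state, Mertens and Zamir \cite{MZ71} proved that the values of the finitely repeated games still converge, and that the limit solves a pair of functional equations involving $u$. These equations were studied for their own sake in \cite{MZ77} and by Sorin \cite{S84}. Other proofs of convergence were given by Rosenberg and Sorin \cite{RS}, Laraki \cite{L01}, and Cardaliaguet, Laraki and Sorin \cite{CLS}.

Renault \cite{R06} let the state follow a Markov chain observed by Player 1, and proved that the uniform value exists. He introduced the relevant non revealing game, in which Player 1 may disclose his current state as long as he discloses nothing about the long-run behavior of the chain. Neyman \cite{N08} gave a second proof, with optimal strategies, by a reduction to games with a fixed state.

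Gensbittel and Renault \cite{GR} treated the case where each player observes his own chain. They proved that the limit value exists, and that it solves the Mertens-Zamir system with $u$ replaced by the limit value $\hat v$ of the non revealing games. Ziliotto \cite{Z16} deduced from their theorem that the discounted values have the same limit. Laraki and Renault \cite{LR} extended the Mertens-Zamir theory to gambling games. Their theorem assumes that each player can keep his state variable fixed, which is in general impossible for a belief on a moving state. We know of no proof of the theorem of \cite{GR} other than the original one.

That proof has three main parts. The first shows that the non revealing values are equi-Lipschitz, using an asymmetric distance on beliefs, the Wasserstein metric, the convex order and a splitting lemma of Laraki. The second compares arbitrary strategies with non revealing ones, through two compactness arguments and a completely mixed perturbation. The third builds strategies by blocks, and transfers the theorem of Mertens and Zamir to functions that depend only on the weights of the recurrence classes.

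We replace the first part by one coupling (Lemma \ref{coupling}) and the second by another (Proposition \ref{correction}). The third becomes an induction on a single inequality. The first coupling lets us replace, after each block, the belief on the {\it current} state by the belief on the {\it initial} state. The latter is a martingale, so the argument can proceed as if the states were fixed. The only outside results we use are the minmax theorem, Kuhn's theorem and the convergence theorem for finite Markov chains. Periodic and transient states are covered, and all error terms are explicit.

Several ingredients are borrowed. The non revealing games, and the plan of running the argument of \cite{MZ71} on blocks, come from \cite{R06,GR}. The comparison with a game with fixed states is in the spirit of \cite{N08}. The two probabilistic tools are Doeblin's coupling and the maximal coupling of two laws, both classical (see \cite{Lin}). The quadratic bound on the variation of beliefs goes back to \cite{AM}, and inductive bounds on the values are typical of the operator approach \cite{RS}. Solving the system through its largest subsolution is the method of \cite{MZ71,MZ77}. Our contribution is the use of the two couplings in this model, and the short argument that results.

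Section 2 states the theorem, and Section 3 collects standard facts and removes transient states. Section 4 gives examples and an outline. Section 5 studies the non revealing games, and Section 6 solves the Mertens-Zamir system. Section 7 lists some questions. Section 8 is an appendix with the two remaining proofs.

\section{Model}

The state sets $K,L$ and the action sets $I,J$ are finite and non empty, and the payoff function is $g:K\times L\times I\times J\to[-1,1]$. Two independent Markov chains $(k_t)_{t\ge1}$ on $K$ and $(l_t)_{t\ge1}$ on $L$ have initial laws $p\in\Delta(K)$, $q\in\Delta(L)$ and transition matrices $M$, $N$. Probabilities are written as row vectors. At stage $t$, Player 1 learns $k_t$ and Player 2 learns $l_t$. They then choose $i_t\in I$ and $j_t\in J$ simultaneously, and both actions are announced. Payoffs are not announced. We write $h_t=(i_1,j_1,\dots,i_t,j_t)$ for the public history.

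A strategy of a player selects at each stage a lottery on his actions, as a function of the public history and of the states he has seen. A pair of strategies $(\sigma,\tau)$ induces a probability $\Pb_{p,q,\sigma,\tau}$ on plays. In the $T$-stage game $\Gamma_T(p,q)$, Player 1 maximizes and Player 2 minimizes the total payoff
\[ G_T^{p,q}(\sigma,\tau)=\E_{p,q,\sigma,\tau}\Big[\sum_{t=1}^T g(k_t,l_t,i_t,j_t)\Big]. \]
This finite game has a value $V_T(p,q)$. We put $V_0=0$ and $v_T=V_T/T$.

Fix a common multiple $d$ of the periods of the recurrent states of both chains, with $d=1$ in the aperiodic case. Then $M^{dt}$ and $N^{dt}$ converge geometrically fast, as $t\to\infty$, to stochastic matrices $B=B^2$ and $C=C^2$.

Let $\mathcal B$ be the set of all functions from $\Delta(K)\times\Delta(L)$ to $[-1,1]$, continuous or not. A function is $I$-concave if it is concave in $p$, and $II$-convex if it is convex in $q$. We denote by $\cav f$ the least $I$-concave majorant of $f$, and by $\vex f$ its greatest $II$-convex minorant. Both operations are monotone and preserve $\mathcal B$.

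\begin{defi}
For $f\in\mathcal B$, let
\begin{align*}
\mathcal S^-(f)&=\{w\in\mathcal B:\ w \text{ is $II$-convex and } w\le\cav\min(w,f)\},\\
\mathcal S^+(f)&=\{w\in\mathcal B:\ w \text{ is $I$-concave and } w\ge\vex\max(w,f)\}.
\end{align*}
The Mertens-Zamir system associated to $f$ is
\begin{equation}\label{MZ}
w=\cav\min(w,f),\qquad w=\vex\max(w,f).
\end{equation}
\end{defi}

Every solution of \eqref{MZ} in $\mathcal B$ belongs to both sets. In the following statement, $\hat v_T$ is the normalized value of the $T$-stage non revealing game, defined in Section 5. Distances between probabilities are measured in the $\ell^1$-norm $\|\cdot\|$.

\begin{thm}\label{main}\leavevmode
\begin{itemize}
\item[(a)] For arbitrary $M$ and $N$, the sequence $(v_T)$ converges to a function $v$, and $\|v_T-v\|_\infty=O(T^{-1/4})$. Moreover $v(p,q)=v(pB,qC)$ for all $(p,q)$.
\item[(b)] Assume that all states are recurrent. Then $(\hat v_T)$ converges uniformly to a $1$-Lipschitz function $\hat v$, which satisfies $\hat v(p,q)=\hat v(pB,qC)$. The function $v$ is the unique solution in $\mathcal B$ of the system \eqref{MZ} associated to $\hat v$. It is also the greatest element of $\mathcal S^-(\hat v)$ and the least element of $\mathcal S^+(\hat v)$.
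\end{itemize}
\end{thm}

The constant in (a) depends only on $M$ and $N$. Since $v$ is continuous (Lemma \ref{standard}), part (b) remains true if only continuous functions $w$ are considered. This is the form given in \cite{GR} for recurrent aperiodic chains.

\section{Preliminaries}

We allow strategies to use finite private lotteries and to remember their outcomes. By Kuhn's theorem, over a finite horizon such a strategy induces the same laws on plays as some behavior strategy, and as some mixed strategy. We omit the subscripts of $\Pb$ and $\E$ when they are clear.

Call {\it private data} of a player at stage $t+1$ his states and the outcomes of his lotteries up to that stage, including the action he is about to play. The joint probability of $h_t$ and of both players' data is a product of two factors. One involves only $p$, $\sigma$, $h_t$ and the data of Player 1, and the other only $q$, $\tau$, $h_t$ and the data of Player 2. This gives the following property.
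\begin{itemize}
\item[(P)] Given $h_t$, the private data of the two players are independent. The conditional law of the data of Player 1 depends only on $(p,\sigma,h_t)$, and that of the data of Player 2 only on $(q,\tau,h_t)$.
\end{itemize}
We write $p_t$ and $q_t$ for the conditional laws of $k_{t+1}$ and $l_{t+1}$ given $h_t$. The next two lemmas are standard.

\begin{lem}\label{standard}
The function $V_T$ is $I$-concave, $II$-convex and $T$-Lipschitz, and $|V_{m+T}-V_T|\le m$.
\end{lem}

\begin{proof}
Player 1 sees $k_1$, so $\max_\sigma G_T^{p,q}(\sigma,\tau)$ is linear in $p$. Its minimum over $\tau$ is therefore concave in $p$. Convexity in $q$ is symmetric. For fixed strategies, $G_T^{p,q}$ is $T$-Lipschitz in $(p,q)$, and $m$ extra stages change the payoff by at most $m$.
\end{proof}

\begin{lem}\label{concat}
Let $\sigma$ be any $m$-stage strategy of Player 1, and let $\tau$ be optimal in $\Gamma_{m+T}(p,q)$. Then
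\[ V_{m+T}(p,q)\ \ge\ G_m^{p,q}(\sigma,\tau)+\E_{p,q,\sigma,\tau}\big[V_T(p_m,q_m)\big]. \]
\end{lem}

\begin{proof}
Condition on a history $h_m=h$ of positive probability. By (P), the states from stage $m+1$ on form two independent Markov chains with initial laws $p_m$ and $q_m$. Given $h$ and $l_{m+1}$, the past states $(l_1,\dots,l_m)$ are independent of the later states and of the data of Player 1, so Player 2 could as well redraw them by a private lottery. The continuation of $\tau$ thus acts as a strategy $\tau_h$ of $\Gamma_T(p_m,q_m)$.

Let Player 1 use $\sigma$ for $m$ stages, and then an optimal strategy of $\Gamma_T(p_m,q_m)$. After a history of probability zero, let him play a constant action. Against $\tau$ he obtains at least the right-hand side, and at most $V_{m+T}(p,q)$.
\end{proof}

\noindent{\bf Transient states.} Apply Lemma \ref{concat} with a constant action for $\sigma$. Then $p_m=pM^m$ and $\E[q_m]=qN^m$, so convexity gives $V_{m+T}(p,q)\ge V_T(pM^m,qN^m)-m$. Exchanging the players gives the upper bound $V_T(pM^m,qN^m)+m$. By Lemma \ref{standard},
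\[ |v_T(p,q)-v_T(pB,qC)|\le \frac{2m}{T}+\|pM^m-pB\|+\|qN^m-qC\|. \]
For $m=d\lceil\sqrt T\rceil$, the right-hand side is $O(T^{-1/2})$, uniformly in $(p,q)$. The laws $pB$ and $qC$ are carried by the recurrent states, which the chains never leave. So Theorem \ref{main} reduces to the game restricted to these states, and any limit $v$ satisfies $v(p,q)=v(pB,qC)$. {\it From now on all states are recurrent.}

\medskip

\noindent{\bf Classes.} A {\it class} is a recurrence class of $M^d$ in $K$, or of $N^d$ in $L$. The classes partition the state sets, and
\begin{equation}\label{sameclass}
\text{if $d$ divides $m$, then $k_{m+1}$ is in the class of $k_1$, and $l_{m+1}$ in that of $l_1$.}
\end{equation}
On each class $R\subset K$, the matrix $M^d$ is irreducible and aperiodic, with invariant law $\pi_R$, and $pB=\sum_R p(R)\pi_R$. Hence $pB=p'B$ if and only if $p$ and $p'$ give the same weight to every class.

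Take two independent chains with matrix $M$ that start in the same class $R$. Observed every $d$ stages, they form an irreducible chain on $R\times R$, so they meet in finite expected time. Let $\theta_M$ be the expected number of stages before their first meeting, maximized over all such starting points. Define $\theta_N$ in the same way, and put
\[ c=2(\theta_M+\theta_N). \]

\section{Examples and overview of the proof}

\noindent{\bf Example A: fixed states.} If $M$ and $N$ are identity matrices, the classes are singletons and $c=0$. A non revealing player acts independently of his state, and $\hat v$ is the value $u$ of the average one-stage game. Theorem \ref{main} is then the theorem of \cite{MZ71} for independent states. Our estimate \eqref{rate}, with $m=1$, gives the classical error $O(T^{-1/2})$.

\medskip

\noindent{\bf Example B: irreducible aperiodic chains.} Each player has a single class, so every strategy is non revealing and $\hat v_T=v_T$. Proposition \ref{limit} alone shows that $v_T$ converges to a constant.

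\medskip

\noindent{\bf Example C: two classes.} As in \cite{GR}, let $K=\{1,2,3\}$, let state $3$ be absorbing, and let the chain switch between $1$ and $2$ with probability $1/3$. Player 1 may signal whether his state is $1$ or $2$ and still be non revealing, provided that in state $3$ he imitates this behavior with a fictitious chain. Two independent chains at $1$ and $2$ meet at the next stage with probability $4/9$, so $\theta_M=9/4$. Starting from $1$, Player 1 can behave as if he had started from $2$. However long the game is, his fictitious state is wrong during only $9/4$ stages on average.

\subsection*{Overview of the proof}

The last observation is general. Changing the initial laws without changing the weights of the classes moves the {\it total} value by at most $c$, in the original game and in the non revealing one. It follows that the total non revealing values are additive in the horizon up to $c$, so $\hat v_T$ converges.

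Now let Player 1 play optimally in the non revealing game during a block of $m$ stages, and let $\xi$ be the resulting posterior on the initial state $l_1$. Correcting the strategy of Player 2 shows that the block yields $m\hat v(p,q)$, up to $c$ and a loss controlled by the variance of $\xi$. At a further cost $c$, the rest of the game can be started from $(p,\xi)$. Since $\xi$ has mean $q$, a quadratic function of $q$ absorbs the losses, and an induction gives $\liminf v_T\ge w$ for all $w\in\mathcal S^-(\hat v)$. Symmetrically, $\limsup v_T\le w$ for all $w\in\mathcal S^+(\hat v)$. It remains to find a function lying in both sets, which is elementary because we do not ask it to be continuous.

\section{Non revealing games}

\begin{defi}
A $T$-stage strategy $\sigma$ is non revealing at $p$ if, for all $q$ and $\tau$, the class of $k_1$ is independent of $h_T$ under $\Pb_{p,q,\sigma,\tau}$. The definition for Player 2 is symmetric. The game $\hat\Gamma_T(p,q)$ is $\Gamma_T(p,q)$ with the players restricted to strategies that are non revealing at $p$ and at $q$.
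\end{defi}

Equivalently, the posterior on the class of $k_1$ equals the prior after every history that can occur under $(p,\sigma)$. For $d=1$ this reads $p_tB=pB$ for all $t\le T$, which is the definition of \cite{R06,GR}. Such a strategy extends to an infinite non revealing one by playing a constant action after stage $T$.

The conditions $\Pb(k_1\in R,\,h_T=h)=p(R)\,\Pb(h_T=h)$ are linear in the mixed strategy $\sigma$, and constant strategies satisfy them. Both strategy sets of $\hat\Gamma_T(p,q)$ are therefore non empty, convex and compact, and the payoff is bilinear. By the minmax theorem, the game has a value $\hat V_T(p,q)$ and both players have optimal strategies. We put $\hat V_0=0$ and $\hat v_T=\hat V_T/T$.

\begin{lem}\label{coupling}
If $pB=p'B$ and $qC=q'C$, then for all $T\ge0$,
\[ |V_T(p,q)-V_T(p',q')|\le c\quad\text{and}\quad|\hat V_T(p,q)-\hat V_T(p',q')|\le c. \]
\end{lem}

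\begin{proof}
Let $\sigma'$ be any strategy of Player 1. In the game starting from $p$, he can generate a fictitious chain $(k'_t)$ as follows. He draws $k'_1$ from $p'$ conditioned on the class of $k_1$. He lets $(k'_t)$ move according to $M$, independently of $(k_t)$, until the two chains meet, and he sets $k'_t=k_t$ from then on. This requires no knowledge of future states. The process $(k'_t)$ is a Markov chain with matrix $M$, independent of $(l_t)$. Its initial law is $p'$, because $p$ and $p'$ give the same weights to the classes.

Let $\sigma$ be the strategy that applies $\sigma'$ to the fictitious states. Against any $\tau$, the process $(k'_t,l_t,i_t,j_t)_t$ has law $\Pb_{p',q,\sigma',\tau}$. The expected number of stages with $k_t\neq k'_t$ is at most $\theta_M$, so
\[ |G_T^{p,q}(\sigma,\tau)-G_T^{p',q}(\sigma',\tau)|\le2\theta_M. \]
Since $k_1$ and $k'_1$ have the same class, $\sigma$ is non revealing at $p$ whenever $\sigma'$ is non revealing at $p'$. Thus, in either game, the value at $(p,q)$ is at least the value at $(p',q)$ minus $2\theta_M$. Exchange $p$ and $p'$, and then argue in the same way for Player 2.
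\end{proof}

\begin{pro}\label{limit}
The sequence $(\hat v_T)$ converges uniformly to a function $\hat v\in\mathcal B$, and
\begin{equation}\label{hatrate}
|\hat V_m-m\hat v|\le c\quad\text{whenever $d$ divides $m$.}
\end{equation}
Moreover $\hat v(p,q)=\hat v(pB,qC)$, and $\hat v$ is $1$-Lipschitz.
\end{pro}

\begin{proof}
Let $m$ be a positive multiple of $d$. Take $\sigma$ optimal in $\hat\Gamma_m(p,q)$ and $\tau$ optimal in $\hat\Gamma_{m+T}(p,q)$. Repeat the proof of Lemma \ref{concat}, with Player 1 continuing optimally in $\hat\Gamma_T(p_m,q_m)$.

By \eqref{sameclass}, we have $p_mB=pB$ and $q_mC=qC$. Also by \eqref{sameclass}, the posterior on a player's class after a history $h'$ of the continuation game is the posterior on his class after $(h,h')$ in the whole game. Hence $\tau_h$ is non revealing at $q_m$, and the concatenated strategy of Player 1 is non revealing at $p$. Using Lemma \ref{coupling}, we obtain
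\[ \hat V_{m+T}(p,q)\ge\hat V_m(p,q)+\E[\hat V_T(p_m,q_m)]\ge\hat V_m(p,q)+\hat V_T(p,q)-c. \]
Together with the symmetric inequality, this gives
\begin{equation}\label{additive}
|\hat V_{m+T}-\hat V_m-\hat V_T|\le c\quad\text{for all }T\ge0.
\end{equation}
If $T=nm+e$ with $0\le e<m$, then $|\hat V_T-n\hat V_m|\le nc+m$ by iteration. So $\liminf\hat v_T$ and $\limsup\hat v_T$ both lie within $c/m$ of $\hat v_m$. As $m$ can be arbitrarily large, the limit $\hat v$ exists and \eqref{hatrate} holds. For any $T$, apply \eqref{additive} and \eqref{hatrate} with the largest multiple of $d$ not exceeding $T$. This gives $|\hat V_T-T\hat v|\le2c+2d$, so the convergence is uniform. The identity $\hat v(p,q)=\hat v(pB,qC)$ follows from Lemma \ref{coupling}.

We finally prove the Lipschitz property, which is not used later. Since $\|pB-p'B\|\le\|p-p'\|$, it is enough to compare two laws with $p=pB$ and $p'=p'B$. Each has conditional law $\pi_R$ on every class $R$ that it charges. Let $\sigma$ be optimal in $\hat\Gamma_T(p,q)$. Let $\sigma'$ follow $\sigma$ if $p$ charges the class of $k_1$, and otherwise apply $\sigma$ to an independent fictitious chain with initial law $p$. Under $(p',\sigma')$, against any opponent, the law of $h_T$ given any class is the law of $h_T$ under $(p,\sigma)$. So $\sigma'$ is non revealing at $p'$. Moreover
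\[ G_T^{p',q}(\sigma',\tau)\ge G_T^{p,q}(\sigma',\tau)-T\|p-p'\|=G_T^{p,q}(\sigma,\tau)-T\|p-p'\|. \]
Thus $\hat v(p',q)\ge\hat v(p,q)-\|p-p'\|$, and we conclude by symmetry.
\end{proof}

The next proposition links the non revealing game to the original one. We denote by $|\cdot|_2$ the Euclidean norm, and by $\xi_t\in\Delta(L)$ the conditional law of the {\it initial} state $l_1$ given $h_t$. The process $(\xi_t)$ is a martingale with $\xi_0=q$.

\begin{pro}\label{correction}
For every $q$ and every $m$-stage strategy $\tau$, there is an $m$-stage strategy $\hat\tau$, non revealing at $q$, such that for all $p$ and $\sigma$,
\[ |G_m^{p,q}(\sigma,\tau)-G_m^{p,q}(\sigma,\hat\tau)|\le\Big(|L|\,m^3\;\E_{p,q,\sigma,\tau}\,|\xi_m-q|_2^2\Big)^{1/2}. \]
\end{pro}

The proof is given in Section \ref{proofcorrection}.

\section{The Mertens-Zamir system}

We only need the existence of a solution. Uniqueness and continuity, for $f=\hat v$, will come from the game.

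\begin{pro}\label{perron}
For every $f\in\mathcal B$, the system \eqref{MZ} has a solution in $\mathcal B$.
\end{pro}

\begin{proof}
The set $\mathcal S=\mathcal S^-(f)$ contains the constant $-1$. Let $w$ be its pointwise supremum. Then $w$ is $II$-convex, and $w\le\cav\min(w,f)$ by monotonicity. So $w$ is the greatest element of $\mathcal S$.

Put $w_1=\cav w\ge w$. The number $w_1(p,q)$ is the supremum of $\sum_s\alpha_sw(p^s,q)$ over all finite convex combinations $p=\sum_s\alpha_sp^s$, so $w_1$ is $II$-convex. Also $w_1\le\cav\min(w,f)\le\cav\min(w_1,f)$. Hence $w_1\in\mathcal S$ and $w_1=w$. This gives $w=\cav w\ge\cav\min(w,f)\ge w$, which is the first equation.

Put $w_2=\vex\max(w,f)$. Since $w$ is $II$-convex, $w\le w_2\le\max(w,f)$. At a point where $w_2\le f$, we have $w_2=\min(w_2,f)\le\cav\min(w_2,f)$. At a point where $w_2>f$, we have $w_2=w\le\cav\min(w,f)\le\cav\min(w_2,f)$. Hence $w_2\in\mathcal S$ and $w_2=w$, which is the second equation.
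\end{proof}

The proof of Theorem \ref{main} is completed in Section \ref{proofmain}.

\section{Open questions}

We do not claim that the exponent $1/4$ is optimal. It cannot exceed $1/2$ in general, by an example of Zamir \cite{Za} with a fixed state. Does the rate $O(T^{-1/2})$ hold for all Markov chain games?

Our argument lets Player 1 reply to a known strategy of Player 2. It therefore does not determine the maxmin of the infinitely repeated game, a question raised in \cite{GR}. It also relies on property (P), and does not cover correlated chains or imperfectly observed actions.

\section{Appendix}

\subsection{Proof of Proposition \ref{correction}}\label{proofcorrection}

View $\tau$ as a behavior strategy. For a history $h$ of length $t-1<m$, let $y(h)\in\Delta(J)$ be the law of $j_t$ under $\tau$ given $h_{t-1}=h$. Let $y_l(h)$ be its law given $h_{t-1}=h$ and $l_1=l$. By (P), these laws do not depend on $(p,\sigma)$. They are chosen arbitrarily when the conditioning event is impossible under $(q,\tau)$.

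The strategy $\hat\tau$ follows $\tau$ until a random stage at which it {\it switches}. Suppose that $l_1=l$ and that the current history is $h$.
\begin{itemize}
\item If he has not yet switched, Player 2 draws a proposal $j$ according to $\tau$, and plays it with probability
\[ a(l,h,j)=\min\{1,\ y(h)(j)/y_l(h)(j)\}. \]
Otherwise he switches, and plays an action drawn with probabilities proportional to $(y(h)-y_l(h))^+$.
\item If he switched at an earlier stage, he draws his action from $y(h)$.
\end{itemize}
Fix $p$ and $\sigma$, and write $\Pb=\Pb_{p,q,\sigma,\tau}$ and $\hat\Pb=\Pb_{p,q,\sigma,\hat\tau}$. Expectations refer to $\Pb$. For every play $\omega=(k_s,l_s,i_s,j_s)_{s\le t}$ with $t \le m$,
\begin{equation}\label{density}
\hat\Pb(\omega,\ \text{no switch up to stage }t)=\Pb(\omega)\prod_{s=1}^{t}a(l_1,h_{s-1},j_s).
\end{equation}
The product is at most $1$, and it depends on $\omega$ only through $(l_1,h_t)$.

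\medskip

\noindent(1) {\it The strategy $\hat\tau$ is non revealing.} Condition on $l_1=l$, on $h_{t-1}=h$, and on the absence of a switch before stage $t$. By \eqref{density}, the states of Player 2 then have the same law as under $\Pb(\cdot\,|\,l_1=l,h_{t-1}=h)$. So the proposal has law $y_l(h)$. A switch therefore occurs at stage $t$ with probability $\frac12\|y_l(h)-y(h)\|$, and the action played has law
\[ \min(y_l(h),y(h))+(y(h)-y_l(h))^+=y(h). \]
After an earlier switch, the action also has law $y(h)$. Thus, under $\hat\Pb$ and given $h_{t-1}$, the action $j_t$ is independent of $l_1$. By (P), so is the pair $(i_t,j_t)$. By induction, $h_m$ is independent of $l_1$, and in particular of its class.

\medskip

\noindent(2) {\it The cost of the correction.} Let $\rho$ be the probability under $\hat\Pb$ of a switch during the $m$ stages. By \eqref{density}, the laws of the $m$-stage play under $\Pb$ and $\hat\Pb$ have a common part of mass $1-\rho$. The two payoffs therefore differ by at most $2m\rho$. By step (1) and \eqref{density},
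\[ 2\rho\le\sum_{t=1}^m\E\,\|y_{l_1}(h_{t-1})-y(h_{t-1})\|=\sum_{t=1}^m\E\,\|\xi_t-\xi_{t-1}\|. \]
To check the equality, note that by (P), $\xi_t$ is the law of $l_1$ given $(h_{t-1},j_t)$. Conditionally on $h_{t-1}=h$, the $t$-th terms of both sums then equal
\[ \sum_{l,j}\big|\Pb(l_1=l,j_t=j\,|\,h)-\Pb(l_1=l\,|\,h)\,\Pb(j_t=j\,|\,h)\big|. \]
Finally, the Cauchy-Schwarz inequality and the orthogonality of martingale increments give
\[ \sum_{t=1}^m\E\,\|\xi_t-\xi_{t-1}\|\le\Big(m|L|\sum_{t=1}^m\E\,|\xi_t-\xi_{t-1}|_2^2\Big)^{1/2}=\Big(m|L|\,\E\,|\xi_m-q|_2^2\Big)^{1/2}. \]
Multiplying by $m$ proves the proposition. \hfill$\Box$

\subsection{Proof of Theorem \ref{main}}\label{proofmain}

By Section 3, we may assume that all states are recurrent. The assertions on $\hat v$ are Proposition \ref{limit}. Fix a positive multiple $m$ of $d$ and a number $A>0$, and put
\[ \eta=2c+\frac{|L|m^3}{4A},\qquad\varphi(q)=1-|q|_2^2\in[0,1]. \]

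\noindent(1) {\it One block.} Fix $T\ge0$ and $(p,q)$. Let $\sigma$ be optimal in $\hat\Gamma_m(p,q)$, and let $\tau$ be optimal in $\Gamma_{m+T}(p,q)$. Under $\Pb_{p,q,\sigma,\tau}$, the posterior $\xi=\xi_m$ takes finitely many values and has mean $q$. Put
\[ D=\E\,|\xi-q|_2^2=\varphi(q)-\E[\varphi(\xi)]. \]
Apply Proposition \ref{correction} to the first $m$ stages of $\tau$. Since $\sigma$ obtains at least $\hat V_m(p,q)$ against $\hat\tau$, inequality \eqref{hatrate} gives
\[ G_m^{p,q}(\sigma,\tau)\ge\hat V_m(p,q)-\sqrt{|L|m^3D}\ge m\hat v(p,q)-c-AD-\frac{|L|m^3}{4A}. \]
By \eqref{sameclass} we have $q_mC=\xi C$. We also have $p_mB=pB$, because $\sigma$ is non revealing. Lemma \ref{coupling} then gives $V_T(p_m,q_m)\ge V_T(p,\xi)-c$. Substituting both bounds in Lemma \ref{concat}, we obtain
\begin{equation}\label{block}
V_{m+T}(p,q)\ \ge\ m\hat v(p,q)+\E[V_T(p,\xi)]-AD-\eta.
\end{equation}

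\noindent(2) {\it Induction.} Let $w\in\mathcal S^-(\hat v)$. We claim that for all $T\ge0$ and all $(p,q)$,
\begin{equation}\label{claim}
V_T(p,q)\ \ge\ T\,w(p,q)-A\varphi(q)-\frac{T}{m}\,\eta-2m.
\end{equation}
For $T<m$ this holds because $V_T\ge-T$ and $w\le1$. Assume it for some $T$, and apply it at $(p,\xi)$ in \eqref{block}. We have $\E[w(p,\xi)]\ge w(p,q)$ by convexity, and $\E[\varphi(\xi)]+D=\varphi(q)$. Therefore
\begin{align*}
V_{m+T}(p,q)+A\varphi(q)+\frac{m+T}{m}\,\eta+2m&\ \ge\ m\hat v(p,q)+T\,w(p,q)\\
&\ \ge\ (m+T)\min(w,\hat v)(p,q).
\end{align*}
This holds for every $p$, and the left-hand side is concave in $p$. So the left-hand side is at least $(m+T)\cav\min(w,\hat v)(p,q)$, which is at least $(m+T)\,w(p,q)$. This is \eqref{claim} for $m+T$.

\medskip

\noindent(3) {\it Conclusion.} Given $T\ge1$, choose $A=\frac m2\sqrt{|L|T}$ in \eqref{claim} and divide by $T$. Doing the same with the players exchanged, we find that for all $w^-\in\mathcal S^-(\hat v)$ and $w^+\in\mathcal S^+(\hat v)$,
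\begin{equation}\label{rate}
w^--\varepsilon\le v_T\le w^++\varepsilon,\qquad\text{where}\quad\varepsilon=\frac{2c}{m}+m\sqrt{\frac{\max(|K|,|L|)}{T}}+\frac{2m}{T}.
\end{equation}
For $m=d\lceil T^{1/4}\rceil$, we have $\varepsilon=O(T^{-1/4})$.

By Proposition \ref{perron}, the system \eqref{MZ} associated to $\hat v$ has a solution $v\in\mathcal B$. Taking $w^-=w^+=v$ in \eqref{rate} gives $\|v_T-v\|_\infty=O(T^{-1/4})$. The same applies to any solution in $\mathcal B$, so the solution is unique. Letting $T\to\infty$ in \eqref{rate} gives $w^-\le v\le w^+$ for all $w^-\in\mathcal S^-(\hat v)$ and $w^+\in\mathcal S^+(\hat v)$. Since $v$ belongs to both sets, it is the greatest element of the first and the least element of the second. \hfill$\Box$

\end{document}
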